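# The Convergence Time of Mind Change Optimal Learning of Bayes Net Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte, Luo and Greiner proved that there is a unique fastest mind-change optimal learner of Bayes net structure from dependency data. This paper asks how fast that learner is. Let $\tau(G)$ be the least number of dependency statements on which it can converge to a net $G$ with $n$ variables, $\rho n\ge n$ edges and maximum in-degree $d$. (1) The learner has converged once it has seen the dependencies with at most $d$ conditioning variables, so $\tau(G)=O(n^{d+2})$. (2) Every net has $\tau(G)\ge (n/\rho)^{\Omega(\rho)}$. Hence $\log\tau(G)=\Theta(\rho\log(n/\rho))$ whenever $d=O(\rho)$. (3) For fixed $\rho$, the most quickly learned nets take $n^{\rho/2+O(1)}$ statements, while every net of bounded in-degree takes $n^{\rho-O(1)}$ or more. Behind the general lower bound is an extremal theorem on d-separation: for $2k-1<\rho<2k$, the least number of dependencies that force a net to have $\rho n$ edges is $\Theta(n^k)$. Since $\binom n2$ independency statements always suffice, the two data types, which have equal mind change complexity, differ exponentially in convergence time.

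## 1. Introduction

Learning theory evaluates a learner by how often it retracts its conjectures and by how much data it needs. Schulte, Luo and Greiner [10] applied both criteria to Bayes net structure in Gold's paradigm [7]. Their learner receives a growing list of conditional dependencies. A statement missing from the list may still arrive, so no independency is ever observed. They showed that a mind-change optimal learner may conjecture a structure only if it is the unique one that entails the data with the fewest edges. The learner that conjectures such a structure whenever it exists is uniformly faster than all other optimal learners.

This ranks the optimal learners, but it does not say how long the best one takes. Schulte et al. note that a learner which waits for the entire dependency relation needs exponentially many statements. Does the fastest learner avoid this wait? That is, how many dependencies must be observed before the true net is their unique simplest explanation? We call this number $\tau(G)$.

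We show that $\tau(G)$ is at least exponential in the number $\rho$ of edges per variable, for every net. The reason is that every short list of dependencies has a sparse explanation, whatever its source. Any $o(n^k)$ dependencies are entailed by a net with at most $(2k-1+o(1))n$ edges. The exponent is exact, since $O(n^k)$ dependencies can force $(2k-\varepsilon)n$ edges. Thus each additional factor of $n$ in the amount of data supports about two more edges per variable.

In the other direction, the dependencies with at most $d$ conditioning variables suffice when $G$ has maximum in-degree $d$. This holds although the learner does not know $d$ and must exclude competitors of every in-degree. Together the bounds determine $\log\tau(G)$ up to a constant factor for every net with $\rho\ge1$ whose maximum and average in-degree have the same order. For nets such as Markov chains of order $d$, they determine the exponent of $n$ up to an additive constant.

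*Paper Organization.* Section 2 collects background, and Section 3 defines the convergence measure. Section 4 proves the upper bound. Section 5 constructs sparse I-maps and derives the general lower bound, whose tightness is the subject of Section 6. Section 7 examines the role of in-degree.

*Related Work.* The closest quantitative results concern tests that report both dependence and independence. Let $s$ be the size of the largest undirected clique in the essential graph. Zhang, Shiragur and Uhler [15] show that verifying a given equivalence class takes between $2^{\Omega(s)}$ and $2^{O(s)}n^{O(1)}$ tests. Franquesa Monés, Zhang and Uhler [5] learn the class with $n^{O(s)}$ tests and prove that $2^{\Omega(s)}$ are necessary. Our bounds show that $s$ does not govern learning from dependencies. Any orientation of $K_{n/2,n/2}$ as a DAG has $s\le2$, yet requires $2^{\Omega(n)}$ dependencies. The lower bounds of [5, 15] hide one missing edge behind an untested conditioning set. We use the same counting idea, which is familiar from set-pair inequalities [2]. Our additional task is to hide almost all missing edges at once, within a linear edge budget.

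Conditioning sets of bounded size are the basis of the PC algorithm [11], and Wienöbst and Liśkiewicz [14] characterize the nets that agree with all tests up to a given order. Both rely on observed independencies. Raskutti and Uhler [9] show that the true net is the unique sparsest representation of a distribution under restricted faithfulness, an assumption about conditioning sets of all sizes. Corollary 8 reaches this conclusion from sets of size at most $d$.

In the terminology of machine teaching, $\tau(G)$ is the size of a smallest positive teaching set for a learner that prefers simple hypotheses [1, 6]. To our knowledge, neither $\tau(G)$ nor the extremal problem above has been studied for Bayes nets.

## 2. Preliminaries: Bayes Nets and Mind-Change Optimal Learners

### 2.1. Bayes Nets

All nets are directed acyclic graphs (DAGs) on a set $\mathbf V$ of $n$ nodes. We write $e(G)$ for the number of edges of $G$ and $\mathrm{pa}_G(Y)$ for the parents of $Y$. The **moral graph** of a DAG joins two nodes if they are adjacent or have a common child.

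A **statement** $\langle X,Y,\mathbf S\rangle$ consists of an unordered pair of distinct **endpoints** $X,Y$ and a set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. Its **order** is $|\mathbf S|$, and it **omits** the nodes outside $\mathbf S\cup\{X,Y\}$. A DAG $G$ **entails** the statement if $X$ and $Y$ are d-connected given $\mathbf S$. The set of entailed statements is $\mathcal D_G$. We call $G$ an **I-map** of a set $\mathcal D$ if $\mathcal D\subseteq\mathcal D_G$. Two DAGs are **equivalent** if they entail the same statements.

We use the following published results.

**Lemma 1.** *Let $G$ and $K$ be DAGs.*

1. [8] *Let $T$ consist of $\mathbf S\cup\{X,Y\}$ and its ancestors in $G$. Then $G$ entails $\langle X,Y,\mathbf S\rangle$ if and only if the moral graph of the induced subgraph $G[T]$ has a path from $X$ to $Y$ that avoids $\mathbf S$.*
2. [12] *Fix a topological order of $K$. If each node $Y$ is d-separated in $G$ by $\mathrm{pa}_K(Y)$ from each of its other predecessors, then $\mathcal D_G\subseteq\mathcal D_K$.*
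3. [13] *$G$ and $K$ are equivalent if and only if they have the same adjacencies and unshielded colliders.*
4. [3, 4] *If $\mathcal D_G\subseteq\mathcal D_K$, then $K$ arises from $G$ by edge additions and reversals of covered edges, that is, edges $A\to B$ with $\mathrm{pa}(B)=\mathrm{pa}(A)\cup\{A\}$. Such a reversal yields an equivalent DAG.*

Part 1 shows that adding an edge preserves all entailed statements. It also gives **local separation**: if $X$ precedes $Y$ in a topological order and is not a parent of $Y$, then the two are d-separated both by $\mathrm{pa}(Y)$ and by the set of all predecessors of $Y$ other than $X$.

Let $N_j(G)$ be the number of nodes with at least $j$ parents, so that $e(G)=\sum_{j\ge1}N_j(G)$. The next lemma uses Chickering's method of proving invariants one reversal at a time [3].

**Lemma 2.** *If $\mathcal D_G\subseteq\mathcal D_K$, then $N_j(G)\le N_j(K)$ for all $j$. If also $e(K)\le e(G)$, then $G$ and $K$ are equivalent.*

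*Proof.* Apply Lemma 1(4). A covered reversal exchanges the in-degrees of two nodes, and an addition raises one in-degree. If $e(K)\le e(G)$, there are no additions. ■

### 2.2. Mind-Change Optimal Learners

A **text** for $G$ enumerates $\mathcal D_G$, possibly with pauses and repetitions. On each initial segment, a learner outputs an equivalence class or "?". Its **convergence time** is the least length from which its output is always the class of $G$. A learner that identifies every net is **mind-change optimal** if, after every data sequence, it achieves the least possible worst-case number of further mind changes.

We need only the following characterization [10, Corollaries 14, 17 and 19]. An optimal learner outputs a class only if it is the unique class of I-maps of the data with the fewest edges. The fastest optimal learner $\Psi^{\mathcal D}_{\rm fast}$ outputs this class whenever it exists. For independency data, the fastest optimal learner $\Psi^{\mathcal I}_{\rm fast}$ outputs the unique class with the most edges that satisfies the observed d-separations, whenever it exists.

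## 3. Measuring Convergence Time

A text can delay any learner indefinitely, so we measure convergence on the most favorable text. Lower bounds on this measure then hold for every text.

**Definition 3.** *A set $\mathcal D\subseteq\mathcal D_G$ **locks** $G$ if every I-map of $\mathcal D$ with at most $e(G)$ edges is equivalent to $G$. We write $\tau(G)$ for the least size of a set that locks $G$.*

By Lemma 2, the set $\mathcal D_G$ locks $G$, so $\tau(G)$ is defined.

**Observation 4.** *Every mind-change optimal learner has convergence time at least $\tau(G)$ on every text for $G$. The learner $\Psi^{\mathcal D}_{\rm fast}$ has converged as soon as the data contain a locking set, so it attains $\tau(G)$ on some text.*

*Proof.* An optimal learner can output the class of $G$ only if the data lock $G$, and $\Psi^{\mathcal D}_{\rm fast}$ then does so. A subset of $\mathcal D_G$ that contains a locking set is itself locking. ■

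For independency data, the corresponding question is settled by the familiar local Markov statements (cf. the class-I tests of [15]).

**Observation 5.** *For every $G$, there are $\binom n2-e(G)$ independencies after which $\Psi^{\mathcal I}_{\rm fast}$ has converged to $G$.*

*Proof.* Fix a topological order. For each nonadjacent pair with $X$ before $Y$, present the d-separation of $X$ and $Y$ by $\mathrm{pa}_G(Y)$. If $H$ satisfies all of these, then $\mathcal D_H\subseteq\mathcal D_G$ by Lemma 1(2). By Lemma 2, $H$ has fewer edges than $G$ or is equivalent to it. ■

For dependency data, let $\mu(\mathcal D)$ be the least number of edges in an I-map of $\mathcal D$. For $m\le\binom n2$, define
$$f(n,m)=\min\{|\mathcal D|:\mu(\mathcal D)\ge m\}.$$
A set that locks $G$ has $\mu(\mathcal D)=e(G)$, so
$$\tau(G)\ge f(n,e(G)).\tag{1}$$
We can make any DAG $H$ entail a further statement by joining its endpoints along a topological order. Hence
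$$\mu(\mathcal D)\le e(H)+|\mathcal D\setminus\mathcal D_H|.\tag{2}$$
In particular, the empty graph gives $f(n,m)\ge m$.

The following nets will be used several times. For a partition $\mathbf V=P\cup M\cup Z$, the **hub graph** $B(P,Z)$ places $P$ first, then $M$, then $Z$. It contains all forward edges except those within $M$.

**Lemma 6.** *The graph $B(P,Z)$ fails to entail $\langle X,Y,\mathbf S\rangle$ exactly when $X,Y\in M$, $P\subseteq\mathbf S$ and $Z\cap\mathbf S=\emptyset$. Consequently $f(n,kn)\ge2^k$ for integers $1\le k\le(n-1)/2$.*

*Proof.* Only pairs in $M$ are nonadjacent. Such a pair is d-connected through any node of $P\setminus\mathbf S$ or of $Z\cap\mathbf S$. If there is no such node, Lemma 1(1) shows that the pair is d-separated.

Now fix a set $U$ of $k$ nodes. Each of the $2^k$ splits $U=P\cup Z$ gives a hub graph with fewer than $kn$ edges. A statement can fail only for the split with $P=\mathbf S\cap U$. So any set of fewer than $2^k$ statements has one of these graphs as an I-map. ■

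## 4. Dependencies of Low Order Suffice

An I-map of the low-order dependencies of $G$ need not entail the others, so Lemma 2 does not apply to it directly. We enlarge the I-map until it does, changing only nodes that already have high in-degree.

**Theorem 7.** *If $G$ has maximum in-degree $d$, then the statements in $\mathcal D_G$ of order at most $d$ lock $G$. Hence*
$$\tau(G)\le\binom n2\sum_{i=0}^d\binom{n-2}{i}.$$

*Proof.* Let $H$ be an I-map of these statements with $e(H)\le e(G)$, and fix a topological order of $H$. Form $K$ from $H$ as follows: each node with more than $d$ parents receives all its predecessors as parents. Then $N_j(K)=N_j(H)$ for $j\le d$.

Suppose that $X$ precedes $Y$ and $X\notin\mathrm{pa}_K(Y)$. Then $\mathrm{pa}_K(Y)=\mathrm{pa}_H(Y)$, and this set has at most $d$ members. It d-separates $X$ and $Y$ in $H$. It therefore d-separates them in $G$, since $H$ entails every dependency of $G$ of this order. By Lemma 1(2), $\mathcal D_G\subseteq\mathcal D_K$. Lemma 2 now gives
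$$e(G)=\sum_{j=1}^dN_j(G)\le\sum_{j=1}^dN_j(K)=e(H)-\sum_{j>d}N_j(H).$$
Since $e(H)\le e(G)$, no node of $H$ has more than $d$ parents. So $K=H$, and $H$ is equivalent to $G$ by Lemma 2. ■

The bound holds on any text that lists the dependencies once each by increasing order. The order $d$ cannot be lowered when $n\ge d+2$ and $d\ge1$. The graphs $B(P,\emptyset)$ for different sets $P$ of size $d$ are inequivalent, have equally many edges, and entail every statement of order below $d$.

**Corollary 8.** *Suppose that a distribution is Markov to a DAG $G$ of maximum in-degree $d$ and exhibits every dependency of $G$ of order at most $d$. Then every DAG to which the distribution is Markov has more edges than $G$ or is equivalent to $G$.*

*Proof.* Such a DAG entails all dependencies of the distribution, so Theorem 7 applies. ■

## 5. Sparse I-maps for Arbitrary Dependency Data

A hub graph with about $kn$ edges can be chosen to entail any list of fewer than $2^k$ statements. The next theorem raises the base of the exponential from 2 to a power of $n$.

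**Theorem 9.** *Let $k\ge1$ and $x\ge2$ be integers with $5kx^2\le n$. Every set $\mathcal D$ of statements satisfies*
$$\mu(\mathcal D)\le(2k+1)n+13k^2x^2+\frac{4|\mathcal D|}{x^{2k}}.$$

The idea is that one common child with many descendants can replace many common children, at a much lower cost in edges. These descendants need common parents and a common child of their own. They are fewer, so we can afford to give them more parents. After three such steps the remaining nodes are few enough for the process to stop.

*Proof.* Given an ordering of $\mathbf V$, cut it into consecutive segments
$$L_0,\ \{C_0\},\ L_1,\ \{C_1\},\ L_2,\ \{C_2\},\ L_3,\ L_4.$$
Let $P_0\subseteq P_1\subseteq P_2\subseteq P_3$ be initial segments of $L_0$. The sizes are as follows, and $L_0$ takes all remaining nodes.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| size of $P_j$ | $k$ | $2k$ | $2kx$ | $kx^2$ |
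| size of $L_{j+1}$ | $kx^2$ | $2kx$ | $2k$ | $k$ |

There is room for $P_3$ in $L_0$ because $2kx^2+2kx+3k+3\le5kx^2\le n$. Define a DAG $H$, with all edges directed along the ordering, by three clauses.

1. For $0\le j\le3$, each node of $P_j$ is adjacent to every node of $L_j$ other than itself.
2. For $0\le j\le2$, the node $C_j$ is a child of every node of $L_j\cup P_3$ and a parent of every node of $L_{j+1}$.
3. Each node of $L_4$ is a child of all its predecessors.

Clause 1 contributes at most $kn+2k^2x^2+4k^2x^2+2k^2x^2$ edges. Clause 2 contributes at most $n$ edges from the sets $L_j$ to the nodes $C_j$, another $2kx^2$ edges from $P_3$ to $C_1$ and $C_2$, and $kx^2+2kx+2k\le3kx^2$ edges out of the nodes $C_j$. Clause 3 contributes at most $kn$. Thus
$$e(H)\le(2k+1)n+13k^2x^2.$$

**Assertion 10.** *The graph $H$ entails $\langle X,Y,\mathbf S\rangle$ unless there is a $j\in\{0,1,2,3\}$ with $P_j\subseteq\mathbf S$ and $L_{j+1}\cap\mathbf S=\emptyset$.*

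*Proof.* Assume that there is no such $j$. Let $T$ consist of $\mathbf S\cup\{X,Y\}$ and its ancestors. If $T$ meets $L_4$, then the last node of $T$ is a child of all the others. The moral graph of $H[T]$ is then complete, and the statement is entailed.

Otherwise let $j\le3$ be the largest index such that $T$ meets $L_j$. It exists because each $C_i$ has parents in $L_i$. Then $L_{j+1}\cap\mathbf S=\emptyset$, so $P_j\not\subseteq\mathbf S$. Hence the first node $Q$ of the ordering outside $\mathbf S$ lies in $P_j$.

We check that $Q\in T$. If $j\ge1$, then $Q$ is a parent of every node of $L_j$. If $j=0$, then $X\in L_0\cup\{C_0\}$ and $X$ does not precede $Q$, so $Q$ is $X$ or a parent of $X$.

By Clauses 1 and 2, $Q$ is adjacent to all other nodes of $L_j$ and to every $C_i$. For $i<j$, the node $C_i$ is an ancestor of all of $L_j$, so it lies in $T$. It is a common child of $Q$ and each node of $L_i$. Therefore $Q$ is joined to every other node in the moral graph of $H[T]$. Since $Q\notin\mathbf S$, Lemma 1(1) shows that the statement is entailed. ■

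Now choose the ordering uniformly at random, and fix a statement and an index $j$. Put $a=|P_j|$ and $b=|L_{j+1}|$. Given the union $P_j\cup L_{j+1}$, all $\binom{a+b}{a}$ splits are equally likely. At most one of them has $P_j\subseteq\mathbf S$ and $L_{j+1}\cap\mathbf S=\emptyset$. In each column of the table,
$$\binom{a+b}{a}\ge\max\{(b/a)^a,(a/b)^b\}= x^{2k}.$$
So $H$ fails to entail the statement with probability at most $4x^{-2k}$. Some ordering therefore has $|\mathcal D\setminus\mathcal D_H|\le4|\mathcal D|x^{-2k}$, and (2) completes the proof. ■

**Corollary 11.**

1. *For a fixed integer $k\ge1$ and fixed $\rho>2k-1$, we have $f(n,\rho n)=\Omega(n^k)$.*
2. *For all $n$ and all $1\le\rho\le(n-1)/2$, we have $f(n,\rho n)\ge(n/\rho)^{\rho/28}$.*

*By (1), the same bounds hold for $\tau(G)$ whenever $e(G)\ge\rho n$.*

*Proof.* Let $\mu(\mathcal D)\ge\rho n$.

Part 1: The case $k=1$ follows from $f(n,m)\ge m$. For $k\ge2$, put $\varepsilon=\min\{1,\rho-(2k-1)\}$ and $x=\lfloor\sqrt{\varepsilon n/(26k^2)}\rfloor$. For large $n$, Theorem 9 applies with $k-1$ in place of $k$. It gives $\varepsilon n/2\le4|\mathcal D|x^{-2(k-1)}$, so $|\mathcal D|=\Omega(n^k)$.

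Part 2: If $\rho<7$, the bound follows from $|\mathcal D|\ge n$. If $n/\rho\le16$, Lemma 6 gives $|\mathcal D|\ge2^{\lfloor\rho\rfloor}\ge16^{\rho/28}$. Otherwise put
$$k=\lfloor\rho/7\rfloor\ge\rho/14,\qquad x=\lfloor\sqrt{n/\rho}\rfloor\ge(n/\rho)^{1/4}.$$
Then $x\ge4$ and $7kx^2\le n$, so Theorem 9 gives $7kn\le5kn+4|\mathcal D|x^{-2k}$. Hence $|\mathcal D|\ge x^{2k}\ge(n/\rho)^{\rho/28}$. ■

Thus every net with $\Omega(n^2)$ edges takes $2^{\Omega(n)}$ dependencies, against at most $\binom n2$ independencies. Polynomially many dependencies lead an optimal learner only to nets with $O(n)$ edges.

**Corollary 12.** *Fix $c\ge1$. Uniformly over all nets with $\rho n\ge n$ edges and maximum in-degree $d\le c\rho$,*
$$\log\tau(G)=\Theta\big(\rho\log(n/\rho)\big).$$

*Proof.* The lower bound is Corollary 11(2). Since $\rho\le d\le c\rho$, Theorem 7 gives $\tau(G)\le n^2(3n/d)^d\le n^2(3n/\rho)^{c\rho}$. Finally, $\log n=O(\rho\log(n/\rho))$ for $1\le\rho\le n/2$. ■

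## 6. Tightness of the Lower Bound

For fixed $\rho$, Corollary 11(1) has an exponent of about $\rho/2$. The factor $1/2$ is necessary. Statements with small conditioning sets force most nodes to have several parents, and statements with large conditioning sets force several nodes to have almost all others as parents. These two costs add up.

**Theorem 13.** *For a fixed integer $k\ge1$ and fixed $\rho$ with $2k-1<\rho<2k$,*
$$f(n,\rho n)=\Theta(n^k).$$

*Proof.* The lower bound is Corollary 11(1). For the upper bound, choose $\delta>0$ with $2k(1-2\delta)>\rho$, and put $h=\lceil2k/\delta\rceil$. Choose an integer $N$ with $\delta(\delta N-1)/2>h^2$. For large $n$, partition $\mathbf V$ into $\lfloor n/N\rfloor$ blocks of size below $2N$. Let $F$ be the set of pairs that lie within a block, so $|F|=O(n)$. By convexity,

$(\ast)$ any set of at least $\delta n$ nodes contains at least $\delta n(\delta N-1)/2>h^2n$ pairs of $F$.

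Let $\mathcal D$ consist of the following $O(n^k)$ statements:

1. all statements that omit at most $k-2$ nodes;
2. all statements whose endpoints form a pair of $F$ and whose order is at most $k-1$;
3. all statements whose endpoints form a pair of $F$ and that omit exactly $k-1$ nodes.

Let $H$ be an I-map of $\mathcal D$. We show that $e(H)\ge\rho n$, and may assume $e(H)\le2kn$. Let $Z$ be the last $k-1$ nodes of a topological order, and let $H'=H[\mathbf V\setminus Z]$. Call a node of $H'$ *heavy* if it has more than $h$ parents, and *light* otherwise. There are at most $\delta n$ heavy nodes. We count edges according to their heads.

*Edges into $Z$.* By the first group of statements and local separation, each node of $Z$ is a child of all its predecessors. This gives at least $(k-1)(n-k)$ edges.

*Edges into light nodes.* Let $U$ be the set of nodes of $H'$ with fewer than $k$ parents. By the second group and local separation, each pair of $F$ within $U$ is adjacent. There are at most $kn\le h^2n$ edges within $U$, so $|U|<\delta n$ by $(\ast)$. Hence the light nodes receive at least $k(n-k-2\delta n)$ edges.

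*Edges into heavy nodes.* Let $W$ be the set of light nodes with no heavy child. For each pair of $F$ within $W$, the third group contains the statement that omits $Z$. By Lemma 1(1), the pair is joined in the moral graph of $H'$. So it lies within $\{A\}\cup\mathrm{pa}_H(A)$ for some node $A$ of $H'$, and $A$ must be light. There are at most $\binom{h+1}{2}n\le h^2n$ such pairs, so $|W|<\delta n$. Hence at least $n-k-2\delta n$ nodes have a heavy child.

In total $e(H)\ge2k(n-k-2\delta n)$, which is at least $\rho n$ for large $n$. ■

To lock a net, the data must also break all ties. For hub graphs, one more factor of $n$ is enough.

**Theorem 14.** *Fix $k\ge1$, and let $G=B(P,Z)$ with $|P|=|Z|=k$ and $n\ge2k+2$. Then $e(G)=2kn-2k^2-k$ and $\tau(G)=O(n^{k+1})$.*

*Proof.* The number of edges is $\binom n2-\binom{n-2k}{2}$, as claimed. Fix a set $R\supseteq P$ of $2k+2$ nodes. Let $\mathcal D$ contain the members of $\mathcal D_G$ of two kinds:

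1. those that have order less than $k$ or omit fewer than $k$ nodes;
2. those that have an endpoint in $R$ and either have order $k$ or omit exactly $k$ nodes.

Then $|\mathcal D|=O(n^{k+1})$. By Lemma 6, every statement of the first kind belongs to $\mathcal D_G$.

Let $H$ be an I-map of $\mathcal D$ with $e(H)\le e(G)$ and topological order $Y_1,\dots,Y_n$. If $Y_i$ has a predecessor that is not a parent, then local separation forces both $|\mathrm{pa}_H(Y_i)|\ge k$ and $n-i\ge k$. So $Y_i$ has at least $\min\{i-1,k\}$ parents for $i\le n-k$, and $i-1$ parents for $i>n-k$. These numbers are the in-degrees of $G$, so all the bounds hold with equality.

Let $Z'$ be the set of the last $k$ nodes, and put $Y=Y_{n-k}$. Some $X\in R$ lies outside the $2k+1$ nodes of $Z'\cup\{Y\}\cup\mathrm{pa}_H(Y)$. By local separation, $H$ does not entail the statement with endpoints $X,Y$ that omits $Z'$. This statement is of the second kind, so it is not in $\mathcal D_G$. Lemma 6 gives $Z'=Z$.

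Suppose that a node of $P$ is not adjacent in $H$ to some other node. Both lie outside $Z$, so they are d-separated by at most $k$ nodes. But $\mathcal D$ contains every statement of order at most $k$ with an endpoint in $P$. Hence $H$ has all adjacencies of $G$, and by the edge count it has no others.

Finally, if two nodes of $M$ preceded a node of $P$, then the last node of $P$ would have at least $k+1$ parents. So the unshielded colliders of $H$ are exactly the triples formed by a node of $Z$ and two nodes of $M$. By Lemma 1(3), $H$ is equivalent to $G$. ■

**Corollary 15.** *For fixed $\rho>1$, the minimum of $\tau(G)$ over nets with at least $\rho n$ edges is $\Omega(n^{\lceil(\rho-1)/2\rceil})$ and $O(n^{\lfloor\rho/2\rfloor+2})$.*

*Proof.* Use Corollary 11(1) with $k=\lceil(\rho-1)/2\rceil$ and Theorem 14 with $k=\lfloor\rho/2\rfloor+1$. ■

## 7. The Role of In-Degree

The hub graphs of Theorem 14 have nodes of very large in-degree. Without such nodes the exponent in the lower bound doubles. A competing net can then copy the true moral neighborhoods of many nodes cheaply, and it no longer needs the layer $L_4$.

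**Theorem 16.** *Fix integers $d,k\ge1$ and $0<\varepsilon\le1$. Every net $G$ with maximum in-degree at most $d$ and at least $(k+\varepsilon)n$ edges has $\tau(G)=\Omega(n^k)$.*

*Proof.* The moral graph of $G$ has at most $\binom{d+1}{2}n$ edges. So at least $n/2$ nodes have moral degree at most $\beta=2d(d+1)$. Among these we can greedily choose at least $n/(2\beta+2)$ nodes, no two of which are joined in the moral graph. Put $b=\lfloor\varepsilon n/(4\beta+4)\rfloor$. For large $n$, fix a set $I$ of $b+k-1$ chosen nodes and a node $C\notin I$.

For each split $I=P\cup Z$ with $|P|=k-1$, define a DAG $H$. Its ordering begins with $P$ and ends with $C$ followed by $Z$. Each node of $P\cup\{C\}$ is adjacent to all other nodes. In addition, each node of $Z$ is a child of its neighbors in the moral graph of $G$, all of which lie outside $I$. Then
$$e(H)\le kn+b\beta\le(k+\varepsilon/2)n.$$

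We claim that $H$ entails each $\langle X,Y,\mathbf S\rangle\in\mathcal D_G$ with $\mathbf S\cap I\ne P$.

Case 1: Some node of $P$ lies outside $\mathbf S$. If an endpoint lies in $P$, then $X$ and $Y$ are adjacent. Otherwise that node is a common parent of $X$ and $Y$, and it d-connects them.

Case 2: $\mathbf S$ meets $Z$. Then $C$ is an ancestor of $\mathbf S$ in $H$, so $\mathbf V\setminus Z$ is a clique in the moral graph of Lemma 1(1). If $X\notin Z$, put $X'=X$. If $X\in Z$, then Lemma 1(1), applied to $G$, gives a moral neighbor $X'\notin\mathbf S$ of $X$. This node lies outside $Z$ and is a parent of $X$ in $H$. Define $Y'$ in the same way. After dropping consecutive repetitions, $X,X',Y',Y$ is a walk in the moral graph that avoids $\mathbf S$. This proves the claim.

Now let $\mathcal D$ lock $G$. Each of its statements fails for at most one split. Averaging (2) over all splits gives
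$$(k+\varepsilon)n\le(k+\varepsilon/2)n+|\mathcal D|\Big/\binom{b+k-1}{k-1}.$$
Since $b=\Theta(n)$, we obtain $|\mathcal D|=\Omega(n^k)$. ■

*Example.* Fix $d\ge2$. In a Markov chain of order $d$, each variable is a child of the previous $d$. In the $d$-dimensional grid with equal sides, orient the edges along the coordinate axes. Both nets have maximum in-degree $d$ and $(d-o(1))n$ edges. Theorems 7 and 16 place their convergence time between $\Omega(n^{d-1})$ and $O(n^{d+2})$. The grid has no triangles, so with both kinds of test result it can be learned from $n^{O(1)}$ tests, with an exponent independent of $d$ [5].

Our last result shows that the maximum in-degree in Theorem 7 cannot be replaced by the average in-degree, or by the treewidth of the skeleton.

**Proposition 17.** *For $n\ge30$, there is a net with at most $3n/2$ edges and a skeleton of treewidth 3 such that $\tau(G)\ge2^{n/5-O(\log n)}$.*

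*Proof.* Let $N=\lfloor n/2\rfloor$. The net $G$ has the $3N$ edges $X_i\to Y_j$ for $1\le i\le N$ and $1\le j\le3$, and its other nodes are isolated. Put $r=\lfloor(N-10)/5\rfloor$. Among the isolated nodes, fix $A$, $C$ and a set $I$ of $2r$ others.

For each split $I=P\cup Z$ into equal halves, define $H$ as follows.

- The parents of $A$ are all $X_i$ and all nodes of $P$.
- The parents of $Y_j$ are $A$, all nodes of $P$, and all $Y_l$ with $l<j$.
- The parents of $C$ are all $X_i$ and all $Y_j$.
- Each node of $Z$ has the single parent $C$.

Then $e(H)=2N+5r+9<e(G)$.

Consider a statement of $\mathcal D_G$ with $\mathbf S\cap I\ne P$, and apply Lemma 1(1) to $H$. Two endpoints $Y_j,Y_l$ are adjacent. If the endpoints are $X_i,X_l$, then $\mathbf S$ contains some $Y_j$, so their common child $A$ is an ancestor of $\mathbf S$. Suppose finally that the endpoints are $X_i,Y_j$. If $\mathbf S$ meets $Z$, their common child $C$ is an ancestor of $\mathbf S$. Otherwise some $Q\in P$ lies outside $\mathbf S$, and $X_i,Q,Y_j$ is a moral path because $A$ is a parent of $Y_j$. In every case $H$ entails the statement.

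A locking set must therefore contain a different statement for each of the $\binom{2r}{r}$ splits. ■

## 8. Conclusion

This paper measured the speed of the fastest mind-change optimal learner of Bayes net structure. From independency data it can always converge within $\binom n2$ statements. From dependency data it needs $(n/\rho)^{\Theta(\rho)}$ statements for every net with $\rho n\ge n$ edges and in-degree $O(\rho)$. The lower bound is independent of computational power: until that much evidence has arrived, the true net is not the unique simplest explanation, and an optimal learner may not conjecture it.

Some exact exponents remain open. Theorem 13 determines $f(n,\rho n)$ for $2k-1<\rho<2k$, but for $2k\le\rho\le2k+1$ our results only place it between $\Omega(n^k)$ and $O(n^{k+1})$. For in-degree $d\ge2$, the worst-case exponent of $\tau$ lies between $d-1$ and $d+2$. Proposition 17 shows that a formula covering every individual net must involve more than its number of edges.
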